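# A Minimax Optimal Estimator for the Spectrum of a Matrix from a Random Principal Submatrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel matrices and Hessians are often so large that only a principal submatrix can be formed. Free decompression recovers the full spectrum from such a submatrix, but it requires asymptotic freeness and can fail otherwise. We solve the problem for arbitrary symmetric $n\times n$ matrices of norm at most one. If each index is kept with probability $p\le 1/2$, the minimax Wasserstein error has order $\min\{1,\log(1/p)/\log n\}$. When $p$ and this rate both tend to zero, the leading constant is exactly $\pi/2$. For fixed $p$, a spectral sum $\frac1n\operatorname{Tr}f(A)$ can be estimated at rate $n^{-1/2+o(1)}$ if and only if $f$ extends holomorphically to the ellipse with foci $\pm1$ and semi-major axis $p^{-1/2}$.

## 1 Introduction

Many quantities in machine learning are functions of the eigenvalues of a large symmetric matrix $A$. Standard estimators for them multiply $A$ with a few vectors. This is impossible when we cannot afford to compute every entry even once.

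Consider, for instance, the neural tangent kernel of a network on $n$ training points. Its log-determinant enters the marginal likelihood, and its spectrum determines the effective dimension. Each entry requires gradients of the network, so in practice we evaluate the kernel on a random subset of the points. The result is a random principal submatrix, whose eigenvalues can be distributed quite differently from those of $A$.

Additional structure can close this gap. If $A$ has a few very large eigenvalues, rescaling the submatrix recovers them. If $A$ is asymptotically free from the sampling projection, the two limiting spectra determine each other, and *free decompression* inverts this relation (Ameli et al., 2025). The first approach does not resolve the bulk of the spectrum, and the second is not valid for general matrices (Ameli et al., 2026a). To our knowledge, it was open how accurately the bulk can be recovered without such structure.

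We answer this question assuming only a bound on the norm of $A$. Our contributions are:

- We construct an estimator of the spectral distribution that is uniformly consistent whenever the submatrix has $n^{1-o(1)}$ rows.
- We prove that it is minimax optimal, with the exact leading constant when the sampled fraction vanishes. In that regime, assuming orthogonal invariance can reduce the error by at most a factor of two.
- We characterize the spectral sums that can be estimated at a nearly parametric rate.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 shows why the spectrum of the submatrix is not enough. Section 5 derives the estimator, and Section 6 proves its optimality. Section 7 discusses limitations.

## 2 Related work

Several works study the spectrum of a random principal submatrix. Chatterjee and Ledoux (2009) show that it concentrates for every matrix. Nica and Speicher (1996) identify it under freeness. Ameli et al. (2025, 2026a, 2026b) develop decompression methods based on free probability. Bhattacharjee et al. (2024), Swartworth and Woodruff (2025) and Menand et al. (2026) treat worst-case matrices. They obtain additive eigenvalue errors $\varepsilon n$ for bounded entries, or $\varepsilon\|A\|_F$ under norm-based sampling, from at least order $\varepsilon^{-2}$ rows. With fewer than $n$ rows, these errors are at least of the order of the root mean square eigenvalue.

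Our estimator belongs to a line of work that recovers spectra from moments. Kong and Valiant (2017) do this for covariance matrices, and Cohen-Steiner et al. (2018) for graphs. Khetan and Oh (2019) estimate moments of a partially observed matrix by weighting each closed walk with its inverse probability of being observed, with guarantees aimed at low-rank matrices. Klusowski and Wu (2018) analyze such weights for motif counts. We use the same unbiased estimates. The new ingredient is a variance bound for all matrices with explicit dependence on the order of the moment. We convert moment errors to Wasserstein error as in Musco et al. (2025).

Our lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011). The simplest one adapts the cycle examples of Jin et al. (2023). The sharp ones use a second-moment calculation on random subspaces, related to that of Klartag and Regev (2011). Holomorphic continuation also governs the rate that Lu (2026) obtains for regression coefficients, in a model that samples observations and retains all coordinates.

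## 3 Preliminaries

### 3.1 The sampling model

Let $A\in\mathbb R^{n\times n}$ be symmetric with operator norm $\|A\|\le1$ and spectral distribution $\mu_A=\frac1n\sum_i\delta_{\lambda_i(A)}$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $p\in(0,1)$, and let $S=\{i:\xi_i=1\}$. We know $n$ and $p$, and we observe $S$ and the principal submatrix $A_S$. Throughout,

$$
L=\frac{\log n}{\log(1/p)},\qquad \gamma=\frac{1-p}{p},\qquad \rho=\frac{1+\sqrt{1-p}}{\sqrt p}.
$$

Note that $\rho-\rho^{-1}=2\sqrt\gamma$ and $1/p\le\rho^2\le4/p$.

**Definition 1 (Minimax risks).** For the Wasserstein distance $W_1$ and continuous $f:[-1,1]\to\mathbb R$, let

$$
\mathcal R(n,p)=\inf_{\hat\mu}\sup_A\mathbb E\,W_1(\hat\mu,\mu_A),\qquad
\mathcal R_f(n,p)=\inf_{\hat\Phi}\sup_A\mathbb E\Big|\hat\Phi-\frac1n\operatorname{Tr}f(A)\Big|.
$$

Recall that $W_1$ is the largest difference of integrals over 1-Lipschitz functions, and also the $L^1$ distance between distribution functions. In particular, $\mathcal R\ge\mathcal R_f$ for every 1-Lipschitz $f$.

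### 3.2 Basic tools from approximation theory and testing

Let $T_j(\cos\phi)=\cos j\phi$ be the Chebyshev polynomials, and let $\sum_jc_jT_j$ be the Chebyshev series of $f$. Write $E_k(f)$ for the uniform distance on $[-1,1]$ from $f$ to the polynomials of degree at most $k$. We use three classical facts (see DeVore and Lorentz, 1993).

**(F1) Favard's theorem.** Let $w_j=\frac{j\pi}{2(k+1)}\cot\frac{j\pi}{2(k+1)}\in[0,1]$ for $1\le j\le k$. If $f$ is 1-Lipschitz, then $\|f-c_0-\sum_{j=1}^kw_jc_jT_j\|_\infty\le\frac{\pi}{2(k+1)}$.

**(F2) Bernstein's theorem.** For $\beta>1$, a continuous $f$ satisfies $\limsup_j|c_j|^{1/j}\le1/\beta$ if and only if it extends holomorphically to the interior of the ellipse with foci $\pm1$ and semi-major axis $(\beta+\beta^{-1})/2$.

**(F3) Duality.** For continuous $f$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int f\,d(\mu_0-\mu_1)=2E_k(f)$.

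We also use Le Cam's method. Suppose that under two priors on $A$, the target $\frac1n\operatorname{Tr}f(A)$ has means at distance $\Delta$ and standard deviations at most $v$. If the laws of the observations have total variation distance $\mathrm{TV}$, the triangle inequality gives

$$
\mathcal R_f\ge\tfrac12\Delta(1-\mathrm{TV})-v. \tag{1}
$$

The Hellinger distance, defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, bounds $\mathrm{TV}$. Its square is jointly convex, weakly lower semicontinuous and subadditive over products.

## 4 Decompressing the spectrum of the submatrix is not consistent in general

At the level of limiting spectra, free decompression is a function of $p$ and the spectrum of $A_S$. No such function is correct for all matrices.

**Proposition 2 (Different spectra with the same compression).** Fix $p$. There are sequences $A,A'$ such that $\mu_{A_S}$ and $\mu_{A'_S}$ have the same limit in probability, while $W_1(\mu_A,\mu_{A'})\to1-p$.

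*Proof.* Let $\nu=\frac p2(\delta_{-1}+\delta_1)+(1-p)\delta_0$, and take $A'$ diagonal with $\mu_{A'}\to\nu$. Take $A$ to be a direct sum of blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so that $\mu_A=\frac12(\delta_{-1}+\delta_1)$. A fully observed block contributes eigenvalues $\pm1$, and a half-observed block contributes $0$. By the law of large numbers, both compressed spectra tend to $\nu$. ∎

The two submatrices do react differently when we subsample them further. Our estimator uses this information.

## 5 A consistent estimator for the spectrum

### 5.1 Unbiased Chebyshev moments have small variance

For a scalar- or vector-valued function $g$ on subsets of $[n]$, define

$$
\bar g(z)=\sum_{R\subseteq[n]}g(R)\prod_{i\in R}z_i\prod_{i\notin R}(1-z_i),\qquad
\|g\|_*^2=\mathbb E\,\|\bar g(\xi/p)\|_2^2 .
$$

The variable $\bar g(\xi/p)$ involves only sets $R\subseteq S$. By multilinearity, its mean is $g([n])$.

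**Definition 3 (Moment estimator).** For $j\ge1$, let $g_j(R)=\operatorname{Tr}T_j(A_R)$. We estimate $\tau_j=\int T_j\,d\mu_A$ by $\hat\tau_j=\bar g_j(\xi/p)/n$, and we set $\hat\tau_0=1$.

To bound the variance, we write $g_j$ in terms of products of reflections and control one factor at a time.

**Lemma 4 (Cost of one reflection).** Let $\chi_i(R)=1$ if $i\in R$ and $\chi_i(R)=-1$ otherwise. Then $\|\chi_ig\|_*\le\rho\|g\|_*$ for every scalar $g$.

*Proof.* Condition on all variables except $\xi_i$. Let $a_0,a_1$ be the values of $\bar g(\xi/p)$ with the $i$-th argument replaced by $0,1$. Then

$$
\bar g(\xi/p)=a_1+(\xi_i/p-1)(a_1-a_0),
$$

whose conditional second moment is the squared length of $\big(a_1,\sqrt\gamma(a_1-a_0)\big)$. Multiplying $g$ by $\chi_i$ changes $a_0$ to $-a_0$. It therefore multiplies this vector by $\left(\begin{smallmatrix}1&0\\2\sqrt\gamma&-1\end{smallmatrix}\right)$, which has singular values $\rho$ and $\rho^{-1}$. ∎

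**Theorem 5 (Variance of the moment estimator).** For every $A$ and $j\ge1$, we have $\mathbb E\hat\tau_j=\tau_j$ and

$$
\operatorname{Var}\hat\tau_j\le(1-\rho^{-2})^2\,\frac{j^2\rho^{2j}}{n}.
$$

*Proof.* We use the representation of Chebyshev polynomials by two reflections, familiar from quantum walks (Szegedy, 2004). The matrix

$$
U=\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix}
$$

is symmetric and orthogonal. Let $P$ project $\mathbb R^{2n}$ onto the coordinates in $R\subseteq[n]$. Put $J=2P-I$ and $V=JU$. Then $V$ is orthogonal and

$$
\tfrac12(V+V^{-1})=PUP-(I-P)U(I-P).
$$

The right side is block diagonal, and its block on $R$ is $A_R$. Since $T_j(\frac12(V+V^{-1}))=\frac12(V^j+V^{-j})$, we get

$$
g_j(R)=\operatorname{Tr}(PV^j)=\tfrac12\operatorname{Tr}\big[(JU)^j\big]+\tfrac12\operatorname{Tr}\big[U(JU)^{j-1}\big]. \tag{2}
$$

Let $\partial_ig(R)=g(R\cup\{i\})-g(R\setminus\{i\})$. Let $J^\pm$ be $J$ with its $i$-th diagonal entry fixed at $\pm1$, so that $J^+-J^-=2e_ie_i^T$. Telescoping over the occurrences of $J$ in (2) writes $\partial_ig_j$ as a sum of $2j-1$ terms $e_i^TGe_i$. Each $G$ is a product of copies of $U$ and at most $j-1$ factors $J^\pm$.

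Multiplication by $U$ preserves $\|\cdot\|_*$ on vector-valued functions. Each diagonal entry of $J^\pm$ is a constant sign or some $\chi_l$, so by Lemma 4, multiplication by $J^\pm$ increases the norm by at most a factor $\rho$. Starting from the constant function $e_i$, we obtain $\|\partial_ig_j\|_*\le2j\rho^{j-1}$. The Efron–Stein inequality gives

$$
\operatorname{Var}\bar g_j(\xi/p)\le\gamma\sum_i\|\partial_ig_j\|_*^2\le4\gamma nj^2\rho^{2j-2}.
$$

Divide by $n^2$ and use $4\gamma=(\rho-\rho^{-1})^2$. ∎

**Remark (Computation).** The function $t\mapsto\bar g_j(t\xi)$ is a polynomial of degree at most $j$. For $t\in[0,1]$, it is the mean of $\operatorname{Tr}T_j(A_R)$ when $R$ keeps each element of $S$ with probability $t$. For $j\le k$, we can simulate it at $t=0,1/k,\dots,1$ and extrapolate to $t=1/p$. The Lagrange weights have absolute sum at most $(2e/p)^k$. For $p\le1/2$ and $k\le L$, this is at most $n^4$, so polynomially many draws give any inverse polynomial accuracy.

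### 5.2 From moments to the spectral distribution

**Definition 6 (Spectrum estimator).** Given $k\ge0$, form the signed measure

$$
d\tilde\mu(x)=\Big(1+2\sum_{j=1}^kw_j\hat\tau_jT_j(x)\Big)\frac{dx}{\pi\sqrt{1-x^2}}.
$$

Clip its distribution function to $[0,1]$ and take the increasing rearrangement on $(-1,1)$. This defines a probability measure $\hat\mu_k$ on $[-1,1]$, possibly with atoms at the endpoints.

**Theorem 7 (The spectrum estimator is consistent).** For all $A,p,k$,

$$
\mathbb E\,W_1(\hat\mu_k,\mu_A)\le\frac{\pi}{2(k+1)}+\frac{\rho^k}{\sqrt n}.
$$

*Proof.* For 1-Lipschitz $f$, Parseval's identity for the derivative of $f(\cos\phi)$ gives $\sum_jj^2c_j^2\le1$. By (F1) and Cauchy–Schwarz,

$$
\sup_f\Big|\int f\,d(\tilde\mu-\mu_A)\Big|\le\frac{\pi}{2(k+1)}+\Big(\sum_{j=1}^k\frac{(\hat\tau_j-\tau_j)^2}{j^2}\Big)^{1/2}.
$$

By Theorem 5 and a geometric sum, the last term has mean at most $\rho^k/\sqrt n$. The left side is the $L^1$ distance between the two distribution functions. Clipping and increasing rearrangement are $L^1$ contractions, and both fix the distribution function of $\mu_A$. ∎

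For large $n$, the choice $k=\lfloor(\log n-4\log\log n)/(2\log\rho)\rfloor$ yields

$$
\mathcal R(n,p)\le\frac\pi2\cdot\frac{\log(4/p)}{\log n-4\log\log n}+\frac1{\log^2n}. \tag{3}
$$

## 6 The estimator is minimax optimal

### 6.1 The minimax rate

**Theorem 8 (Minimax rate).** There is a universal constant $C$ such that for $n\ge3$ and $p\le1/2$,

$$
\tfrac19\min\{1,1/L\}\le\mathcal R(n,p)\le C\min\{1,1/L\}.
$$

In this range, uniformly consistent estimation is therefore possible if and only if $p=n^{-o(1)}$.

*Proof.* The upper bound follows from (3) and $\mathcal R\le1$.

For the lower bound, let $k=\max\{3,\lceil L\rceil\}\le n$. Let $B_0$ be half the adjacency matrix of a $k$-cycle, and obtain $B_1$ by negating one edge. Their eigenvalues are $\cos(2\pi l/k)$ and $\cos((2l+1)\pi/k)$ for $0\le l<k$. Their distribution functions differ by $1/k$ in absolute value throughout $(-1,1)$.

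Form $A_i$ from $b=\lfloor n/k\rfloor$ copies of $B_i$, pad with zeros, and conjugate by a diagonal matrix of independent uniform signs. Then $W_1(\mu_{A_0},\mu_{A_1})=2b/n\ge1/k$.

Unless $S$ contains an entire cycle, the observed edges form paths and carry independent uniform signs in both cases. Thus $\mathrm{TV}\le bp^k\le1/3$. The two-point bound for the metric $W_1$ gives $\mathcal R\ge1/(3k)$. ∎

### 6.2 The exact constant

Cycles hide only one particular pair of spectra. To hide any pair with matching moments, we first hide a single eigenvalue among many eigenvalues $\pm1$.

Let $M=m_++m_-$ and $a=(m_--m_+)/M$. Let $B(x)$ be a uniformly rotated symmetric matrix of order $M-1$. Its eigenvalues are $+1$ with multiplicity $m_+-1$, $-1$ with multiplicity $m_--1$, and $x\in[-1,1]$. Write $Q_\mu$ for the law of its leading $s\times s$ corner when $x\sim\mu$. Let $\sigma$ be the law of $1-2y$ for $y\sim\mathrm{Beta}(m_+/2,m_-/2)$.

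**Lemma 9 (Hiding one eigenvalue).** For each $\vartheta\in(0,1)$ there are constants $C,c,m_0>0$ with the following property. Suppose that $m_\pm\ge m_0$, $r>0$ and

$$
\frac sM\Big(1+\frac{r^2}{1-a^2}\Big)\le\vartheta. \tag{4}
$$

Let $\mu_0,\mu_1$ be probability measures on $[a-r,a+r]\cap[-1,1]$, and let $\mu_i'=\varepsilon\sigma+(1-\varepsilon)\mu_i$ with $\varepsilon\in(0,1)$. Then

$$
H^2(Q_{\mu_0'},Q_{\mu_1'})\le\frac C\varepsilon\bigg[\Big(\sum_{j\ge1}r^{-j}\Big|\int(x-a)^j\,d(\mu_0-\mu_1)\Big|\Big)^2+e^{-cs}\bigg].
$$

Appendix A contains the proof. The lemma implies that a small submatrix is worth about $L$ moments.

**Theorem 10 (Risk equals approximation error).** Suppose that $p\to0$ and $L\to\infty$, and fix $\varepsilon\in(0,1/2)$. For all large $n$ and all continuous $f$ with $\|f\|_\infty\le1$,

$$
(1-2\varepsilon)E_{(1+\varepsilon)L}(f)-n^{-1/2}\le\mathcal R_f(n,p)\le E_{(1-\varepsilon)L}(f)+n^{-\varepsilon/3}.
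$$

*Proof sketch.* The upper bound estimates the best polynomial approximation without bias. For the lower bound, we take independently rotated blocks in which a small fraction of the eigenvalues are $\pm1$. We exchange the remaining eigenvalues one at a time, and the same eigenvalues $\pm1$ hide every exchange by Lemma 9. Appendix B gives the full proof.

**Theorem 11 (Exact minimax constant).** If $p\to0$ and $p=n^{-o(1)}$, then

$$
\mathcal R(n,p)=\Big(\frac\pi2+o(1)\Big)\frac{\log(1/p)}{\log n}.
$$

*Proof.* The upper bound is (3). By Theorem 10, it remains to find 1-Lipschitz functions $f$, bounded by one, with $E_k(f)\ge(1-o(1))\pi/(2k)$. Their existence is a classical result of Nikolskii, and we include a short argument.

Let $d=\lceil\sqrt k\rceil$, $K=k+2d+1$ and $\phi_l=\pi l/K$ for $0\le l<2K$. Let $\mu_0$ and $\mu_1$ put mass proportional to $\sin^{2d}\phi_l$ at $\cos\phi_l$, for even and odd $l$ respectively. Both grids average trigonometric polynomials of degree less than $K$ exactly. Hence the two measures share their first $k$ moments, and for $k\ge2$ the mean of $\sin^2\phi_l$ under $\mu_0$ is $(2d+1)/(2d+2)$.

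Let $f$ be the distance to the support of $\mu_1$. Then $f(\cos\phi_l)\ge\frac\pi K\sin^2\phi_l-\frac{\pi^2}{2K^2}$ for even $l$, and so

$$
2E_k(f)\ge\int f\,d(\mu_0-\mu_1)\ge(1-o(1))\frac\pi k. \qquad∎
$$

Theorem 10 also gives exact constants for individual functionals. Since $kE_k(|x|)$ tends to Bernstein's constant $0.2801\ldots$, the minimax risk for the normalized nuclear norm is $(0.2801\ldots+o(1))/L$.

Theorem 11 holds as well for a uniform subset of fixed size $m=pn$. Outside events of probability $e^{-\Omega(m)}$, such a subset can be thinned to Bernoulli sampling at rate $p/2$, and it can be obtained by thinning Bernoulli sampling at rate $2p$.

Finally, suppose that $A$ is known to be a uniform rotation of a diagonal matrix, the standard setting for free decompression. Appendix B shows that the minimax risk is then still at least $(\pi/4-o(1))/L$.

### 6.3 Fast rates hold exactly for functions holomorphic in an ellipse

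We now fix $p$. Let $\mathcal E_p=\{x+iy:px^2+y^2/\gamma<1\}$, which is the region in (F2) for $\beta=\rho$.

**Theorem 12 (Characterization of the fast rate).** For fixed $p\in(0,1)$ and continuous $f$, we have $\mathcal R_f(n,p)\le n^{-1/2+o(1)}$ if and only if $f$ extends holomorphically to $\mathcal E_p$.

*Proof sketch.* Sufficiency follows from Theorem 5. Conversely, Lemma 9 shows that a fast estimator forces $f$ to be holomorphic in the disk of radius $\sqrt{\gamma(1-a^2)}$ around each $a\in(-1,1)$. The union of these disks is exactly $\mathcal E_p$. Appendix C gives the full proof, together with that of the following corollary.

**Corollary 13 (Log-determinant and trace of the inverse).** Fix $\kappa>1$ and let $z_0=(\kappa+1)/(\kappa-1)$. Over matrices $I\preceq\Sigma\preceq\kappa I$, each of $\frac1n\log\det\Sigma$ and $\frac1n\operatorname{Tr}\Sigma^{-1}$ can be estimated at rate $n^{-1/2+o(1)}$ if and only if $p\ge z_0^{-2}$. For smaller $p$, the rate $n^{-\omega/2+o(1)}$ is attainable with

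$$
\omega=\frac{\operatorname{arccosh}z_0}{\operatorname{arccosh}p^{-1/2}},
$$

and $\omega$ cannot be replaced by $1.08\,\omega$.

## 7 Discussion

A random principal submatrix with $n^{1-o(1)}$ rows asymptotically determines the spectral distribution of any bounded symmetric matrix. Freeness is not needed for this, provided that we use the entries of the submatrix and not only its limiting spectrum. The worst-case error decays logarithmically, while sufficiently analytic spectral sums are much easier to estimate.

Three questions remain open: the leading constant for fixed $p$, the Wasserstein rate as $p\to1$, and the exact exponent below the threshold in Corollary 13. Our estimator also needs a known bound on $\|A\|$. Its running time is polynomial, but we have not optimized it or tested the method in practice.

## A Proof of Lemma 9

We may assume that $\mu_0,\mu_1$ have bounded densities with respect to $\sigma$. The bound derived below involves only finitely many moments, so the general case follows by weak approximation and lower semicontinuity of $H$. Let $\nu=\mu_0-\mu_1$ and $g=d\nu/d\sigma$. For large $m_0$, condition (4) ensures $M-s\ge2$.

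**Step 1: a second-moment formula.** Let $D=\operatorname{diag}(I_{m_+},-I_{m_-})$, and let $(w,o_1,\dots,o_{M-1})$ be a uniform orthonormal basis of $\mathbb R^M$. Write $w=(\sqrt y\,w_+,\sqrt{1-y}\,w_-)$ with unit vectors $w_\pm\in\mathbb R^{m_\pm}$. Then $x=1-2y$ has law $\sigma$.

The compression of $D$ to $w^\perp$ has eigenvalues $\pm1$ with multiplicities $m_\pm-1$. Its remaining eigenvector is $(\sqrt{1-y}\,w_+,-\sqrt y\,w_-)$, with eigenvalue $x$. Given $w$, the matrix $(o_i^TDo_j)_{ij}$ is therefore distributed as $B(x)$. Its corner is a function of $O=(o_1,\dots,o_s)$.

Reweighting the basis by $(d\mu_i'/d\sigma)(x)$ gives this corner the law $Q_{\mu_i'}$. It gives $O$ the density $\mathbb E[(d\mu_i'/d\sigma)(x)\mid O]\ge\varepsilon$. By data processing,

$$
H^2(Q_{\mu_0'},Q_{\mu_1'})\le\frac1{2\varepsilon}\,\mathbb E\big(\mathbb E[g(x)\mid O]\big)^2=\frac1{2\varepsilon}\,\mathbb E[g(x)g(x')].
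$$

Here $x'=1-2y'$ belongs to a copy $w'$ of $w$ that is conditionally independent given $O$.

The pair $(w,w')$ is rotation invariant, so its law is determined by that of $t=\langle w,w'\rangle$. Both vectors are uniform in a common subspace of dimension $M-s$, so $t$ has density proportional to $(1-t^2)^{(M-s-3)/2}$. For independent uniform vectors in $\mathbb R^M$, the exponent is $(M-3)/2$. Relative to an independent pair, $(w,w')$ thus has density $c_0(1-t^2)^{-s/2}$, and normalization forces $c_0\le1$. It follows that

$$
H^2(Q_{\mu_0'},Q_{\mu_1'})\le\frac1{2\varepsilon}\iint\mathbb E(1-t^2)^{-s/2}\,d\nu(x)\,d\nu(x'), \tag{5}
$$

where now

$$
t=\alpha_+t_++\alpha_-t_-,\qquad\alpha_+=\sqrt{yy'},\qquad\alpha_-=\sqrt{(1-y)(1-y')},
$$

and $t_\pm$ are first coordinates of independent uniform unit vectors in $\mathbb R^{m_\pm}$.

Put $\theta=\frac1M\big(1+\frac{r^2}{1-a^2}\big)$. For complex $x$ with $|x-a|\le r$ and $y=(1-x)/2$,

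$$
\frac{|y|^2}{m_+}+\frac{|1-y|^2}{m_-}=\frac1M\Big(1+\frac{|x-a|^2}{1-a^2}\Big)\le\theta .
$$

For two such points, Cauchy–Schwarz gives

$$
\frac{|yy'|}{m_+}+\frac{|(1-y)(1-y')|}{m_-}\le\theta. \tag{6}
$$

Let $\vartheta'=(1+\vartheta)/2$, define $\eta>0$ by $(1+2\eta)\vartheta=\vartheta'$, and put $s'=(1+2\eta)s$. Then $s'\theta\le\vartheta'<1$ by (4). With $(\cdot)_j$ denoting the rising factorial, we split the series

$$
(1-t^2)^{-s/2}=\sum_{j\ge0}\frac{(s/2)_j}{j!}\,t^{2j}
$$

at $j=\eta s$.

**Step 2: the terms $j\le\eta s$.** Odd moments of $t_\pm$ vanish, so

$$
\mathbb Et^{2j}=\sum_{i=0}^j\binom{2j}{2i}(yy')^i\big((1-y)(1-y')\big)^{j-i}\,\mathbb Et_+^{2i}\,\mathbb Et_-^{2j-2i}
$$

is a polynomial of degree at most $j$ in each of $x,x'$. We have $\mathbb Et_\pm^{2i}\le(2i-1)!!\,m_\pm^{-i}$. Together with (6), this bounds the polynomial by $(2j-1)!!\,\theta^j$ on the complex bidisk $|x-a|,|x'-a|\le r$. Moreover,

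$$
\frac{(s/2)_j}{j!}(2j-1)!!\,\theta^j\le\big((s+2j)\theta\big)^j\le(\vartheta')^j .
$$

The sum of these terms is therefore a polynomial bounded by $C=1/(1-\vartheta')$ on the bidisk. By Cauchy's estimate, its coefficient of $(x-a)^i(x'-a)^j$ has modulus at most $Cr^{-i-j}$. Its contribution to the integral in (5) is at most

$$
C\Big(\sum_{1\le j\le\eta s}r^{-j}\Big|\int(x-a)^j\,d\nu\Big|\Big)^2 .
$$

**Step 3: the terms $j>\eta s$.** For these indices,

$$
\frac{(s/2)_j}{(s'/2)_j}\le\Big(\frac{1+2\eta}{1+4\eta}\Big)^{\eta s}=e^{-cs}.
$$

Their sum is thus at most $e^{-cs}(1-t^2)^{-s'/2}$. On the support of $\nu$, the weights $\alpha_\pm$ are nonnegative and $\alpha_++\alpha_-\le1$. Convexity, Cauchy–Schwarz and (6) give, for every $j\ge1$,

$$
t^{2j}\le\big(\alpha_+|t_+|^j+\alpha_-|t_-|^j\big)^2\le\theta\big(m_+t_+^{2j}+m_-t_-^{2j}\big).
$$

Dividing by $j$, summing over $j$ and exponentiating yields

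$$
(1-t^2)^{-s'/2}\le(1-t_+^2)^{-\vartheta'm_+/2}\,(1-t_-^2)^{-\vartheta'm_-/2}.
$$

The two factors are independent. For $m=m_\pm$, the corresponding mean is

$$
\mathrm B\Big(\tfrac12,\tfrac{(1-\vartheta')m-1}2\Big)\Big/\mathrm B\Big(\tfrac12,\tfrac{m-1}2\Big).
$$

This tends to $(1-\vartheta')^{-1/2}$ and is therefore bounded for $m\ge m_0$. Since $|\nu|$ has mass at most 2, these terms contribute at most $Ce^{-cs}$ to the integral in (5). ∎

## B Proof of Theorem 10

**Upper bound.** Let $k=\lfloor(1-\varepsilon)L\rfloor$, and let $\sum_{j\le k}b_jT_j$ be the best approximation to $f$. Its uniform norm is at most 2, so $|b_j|\le4$. By Theorem 5, the estimator $\sum_{j\le k}b_j\hat\tau_j$ has risk at most $E_k(f)+4k^2\rho^k/\sqrt n$. The claim follows from $k=o(\log n)$ and $\rho^{2k}\le(4/p)^k\le n^{1-\varepsilon+o(1)}$.

**The priors.** Set

$$
N=\lceil p^{-1}\log^2n\rceil,\qquad s=\lceil2pN\rceil,\qquad m_\pm=\lfloor\varepsilon N/2\rfloor,\qquad r^2=\frac{\varepsilon}{8p}.
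$$

Then $N=n^{o(1)}$, $a=0$ and $r\to\infty$. The left side of (4) tends to $1/4$, so Lemma 9 eventually applies with $\vartheta=1/2$.

Take $\mu_0,\mu_1$ from (F3) for degree $k=(1+\varepsilon)L$. The sum in Lemma 9 is at most $4r^{-k}$ once $r\ge2$. Hence, with constants depending only on $\varepsilon$,

$$
H(Q_{\mu_0'},Q_{\mu_1'})\le h:=C(r^{-k}+e^{-cs}).
$$

Under prior $i$, the matrix $A$ consists of $b=\lfloor n/N\rfloor$ independent diagonal blocks of order $N$, padded with zeros. Each block is uniformly rotated. It has $m_\pm-1$ eigenvalues equal to $\pm1$, and $N-M+2$ further eigenvalues drawn independently from $\mu_i'$.

**The observations are indistinguishable.** Within one block, change the law of the random eigenvalues from $\mu_0'$ to $\mu_1'$ one at a time. At a given step, condition on all the other random eigenvalues and their eigenvectors. These have the same law before and after the step.

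Conditionally, the block has the form $B_0+ZB(x)Z^T$. Here $B_0$ is fixed, $Z\in\mathbb R^{N\times(M-1)}$ is fixed with orthonormal columns, and $x$ is the eigenvalue being changed. The first $s$ rows of $Z$ lie in a fixed subspace of dimension $s$. The $s\times s$ corner of the block is a function of the compression of $B(x)$ to this subspace. By rotation invariance, that compression has law $Q_{\mu_0'}$ before the step and $Q_{\mu_1'}$ after it.

Each step therefore changes the law of the corner by at most $h$ in Hellinger distance. All steps together change it by at most $Nh$.

By Chernoff's inequality, $S$ meets every block in at most $s$ indices, except with probability $ne^{-pN/3}=o(1)$. Given such an $S$, each observed block is distributed as a part of its $s\times s$ corner. The squared Hellinger distance between the conditional laws of the observations is then at most

$$
bN^2h^2\le CnN\big(r^{-2k}+e^{-2cs}\big)=o(1),
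$$

because $r^{2k}=n^{1+\varepsilon-o(1)}$ and $s\ge2\log^2n$. Thus $\mathrm{TV}=o(1)$, uniformly in $f$.

**The targets are separated.** Under each prior, $\frac1n\operatorname{Tr}f(A)$ has variance at most $1/n$. The two means differ by

$$
\frac{b(N-M+2)}n\,(1-\varepsilon)\,2E_k(f)\ge\big((1-\varepsilon)^2-o(1)\big)\,2E_k(f).
$$

Inequality (1) completes the proof. ∎

**Orthogonally invariant matrices.** Run the same argument with a single block, $N=n$, and with $k=(2+\varepsilon)L$. The Hellinger distance is at most $nh=o(1)$, and both priors are orthogonally invariant. Using the functions from the proof of Theorem 11 and letting $\varepsilon\to0$ gives the lower bound $(\pi/4-o(1))/L$ stated in Section 6.2.

## C Proofs of Theorem 12 and Corollary 13

**Upper bounds.** Suppose that $\limsup_j|c_j|^{1/j}\le\rho^{-\omega}$ for some $\omega\in(0,1]$. Take $k=\lfloor\log n/(2\log\rho)\rfloor$. By Theorem 5, the estimator $\sum_{j\le k}c_j\hat\tau_j$ has risk at most

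$$
\sum_{j>k}|c_j|+n^{-1/2}\sum_{j\le k}j\rho^j|c_j|\le n^{-\omega/2+o(1)}. \tag{7}
$$

With $\omega=1$ and (F2), this proves sufficiency in Theorem 12.

For the lower bounds we need a local converse. Write $r_a=\sqrt{\gamma(1-a^2)}$.

**Lemma 14 (Fast estimation forces coefficient decay).** Fix $p$ and suppose that $\mathcal R_f(n,p)\le n^{-\omega/2+o(1)}$ with $\omega\in(0,1]$. Let $a\in(-1,1)$ be rational, $0<\ell<r<r_a$ and $\ell\le1-|a|$. Then the local Chebyshev coefficients $d_k=\frac2\pi\int_0^\pi f(a+\ell\cos\phi)\cos k\phi\,d\phi$ satisfy

$$
\limsup_k|d_k|^{1/k}\le\beta^{-\omega},\qquad\text{where }\log\beta=\operatorname{arccosh}(r/\ell).
$$

*Proof.* Let $\mu_0,\mu_1$ be the laws of $a+\ell\cos\phi$ when $\phi$ has density $(1\pm\cos k\phi)/\pi$ on $[0,\pi]$. Then $\int f\,d(\mu_0-\mu_1)=d_k$. All integrals $\int_0^\pi\cos^j\phi\cos k\phi\,d\phi$ are nonnegative, so the sum in Lemma 9 equals

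$$
\frac2\pi\int_0^\pi\frac{\cos k\phi}{1-(\ell/r)\cos\phi}\,d\phi=\frac{2\beta^{-k}}{\sqrt{1-\ell^2/r^2}} .
$$

Since $r<r_a$, there is $p'>p$ with $p'\big(1+r^2/(1-a^2)\big)<1$. Let $n=\lceil\beta^{2k}\rceil$. Choose $M\asymp\log^2n$ such that $m_\pm=(1\mp a)M/2$ are integers, and set $s=\lceil p'M\rceil$. For large $k$, condition (4) holds with a fixed $\vartheta<1$.

Under prior $i$, let $A$ consist of $b=\lfloor n/(M-1)\rfloor$ independent blocks $B(x)$ with $x\sim\frac12(\sigma+\mu_i)$, padded with zeros. By Hoeffding's inequality, $S$ meets every block in at most $s$ indices with probability $1-o(1)$. Given such an $S$, Lemma 9 bounds the squared Hellinger distance by $Cb(\beta^{-2k}+e^{-cs})=o(1)$.

The means of the target differ by $b|d_k|/(2n)$, and its standard deviations are at most $\|f\|_\infty n^{-1/2}$. By (1),

$$
|d_k|\le CM\big(\mathcal R_f(n,p)+n^{-1/2}\big)\le\beta^{-\omega k+o(k)}. \qquad∎
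$$

**Necessity in Theorem 12.** Apply Lemma 14 with $\omega=1$. By (F2), the restriction of $f$ to $[a-\ell,a+\ell]$ extends holomorphically to the ellipse with foci $a\pm\ell$ and semi-major axis $r$. The interiors of the admissible intervals cover $(-1,1)$, so $f$ is real analytic there.

This ellipse contains the disk of radius $\sqrt{r^2-\ell^2}$ around $a$. Letting $\ell\to0$ and $r\to r_a$, we see that the Taylor series of $f$ at each rational $a$ converges on $D_a=\{z:|z-a|<r_a\}$.

By the identity theorem, each series agrees with $f$ on $D_a\cap(-1,1)$. If two of the disks meet, their intersection is convex and contains a subinterval of $(-1,1)$, so the two series agree on it. Hence $f$ extends holomorphically to $\bigcup_aD_a$.

Finally, $x+iy\in D_a$ is equivalent to

$$
\frac{(a-px)^2}{p}+(1-p)x^2+y^2<\gamma .
$$

This holds for some rational $a\in(-1,1)$ exactly when $(1-p)x^2+y^2<\gamma$, that is, when $x+iy\in\mathcal E_p$. The extension agrees with $f$ at $\pm1$ by continuity. ∎

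**Proof of Corollary 13.** Write $\Sigma=\frac{\kappa-1}2(z_0I-A)$ with $\|A\|\le1$. Up to known constants, the two functionals correspond to $f(x)=\log(z_0-x)$ and $f(x)=1/(z_0-x)$. Each extends holomorphically to an ellipse with foci in $[-1,1]$ exactly when the interior of that ellipse omits $z_0$. The threshold follows from Theorem 12, and the attainable rate follows from (F2) and (7).

Now let $p<z_0^{-2}$, and suppose that an exponent $\omega'>0$ is attainable. Then $\omega'<1$ by Theorem 12. Lemma 14 and (F2) give

$$
\omega'\operatorname{arccosh}(r/\ell)\le\operatorname{arccosh}\big((z_0-a)/\ell\big).
$$

Take $\ell=1-a$, let $r\to r_a$, and let $a\to\sqrt p$ through rationals. Put $y_0=z_0-1$, $y_1=p^{-1/2}-1$ and

$$
\psi(y)=\frac{\operatorname{arccosh}(1+y)}{\sqrt y}=\int_0^1\frac{dt}{\sqrt{t(2+ty)}} .
$$

In the limit, $r/\ell=2+y_1$ and $(z_0-a)/\ell=1+y_0/(1-\sqrt p)$. The integral representation shows that $\psi$ is decreasing and log-convex. Therefore

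$$
\frac{\omega'}\omega\le\frac{\psi\big(y_0/(1-\sqrt p)\big)}{\psi(y_0)}\cdot\frac{\psi(y_1)}{\psi(y_1+1)}\le\frac{\psi(0)}{\psi(1)}=\frac{\sqrt2}{\operatorname{arccosh}2}<1.08. \qquad∎
$$
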